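# Collapse in D-optimal designs: when model error pulls all sensors together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sensor placements often put several sensors at one location. A standard remedy is to add a spatially correlated model error. Daon justified this remedy by showing that, with model error, a repeated measurement becomes worthless as the observation noise $\sigma$ tends to zero. This leaves open where the optimal sensors go in that limit.

We show that a smooth model error can drive all $m$ sensors of a Bayesian D-optimal design to a single point, in problems where they stay apart without it. (a) For squared exponential covariances on an interval, this happens if and only if the model error has a longer correlation length than the signal, for every $m\ge2$ and all amplitudes. (b) It happens for every smooth stationary signal once the correlation length of the error is large enough. It also happens for isotropic signals in every dimension, and in Daon's heat equation example. (c) In the stationary problems the sensors shrink at rate $\sigma^{1/m}$ onto the zeros of the Chebyshev polynomial $T_m$, placed along a line. The exact threshold comes from a sharp reverse form of Oppenheim's determinant inequality for Gaussian kernel matrices.

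## 1 Introduction

An experimenter with a few sensors has to decide where to put them. In an inverse problem the decision is usually made by maximizing a measure of information, and the maximizer often places several sensors at the same spot. This is called *measurement clusterization* [5, 19].

Clusterization is commonly blamed on the assumption of independent errors. Two thermometers at one spot share any defect of the physical model, so the second should be worth less than independence suggests. One therefore adds a correlated *model error* and expects the sensors to spread out. In this study we examine that expectation.

### 1.1 D-optimal Designs

We use the model of Daon [5] with point sensors. A parameter with Gaussian prior covariance $\Gamma_{\rm pr}$ is mapped by a linear forward operator $\mathcal F$ to a *signal* $u$ on a compact domain $\Omega$. A design $X=(x_1,\dots,x_m)\in\Omega^m$ yields the data
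$$d_j=u(x_j)+\varepsilon'(x_j)+\varepsilon_j .$$
The model error $\varepsilon'$ is a centered Gaussian field, the observation errors $\varepsilon_j$ are $\mathcal N(0,\sigma^2)$, and all terms are independent.

Let $C$ be the kernel of $\mathcal F\Gamma_{\rm pr}\mathcal F^*$, let $\Gamma$ be the covariance kernel of $\varepsilon'$, and put $K=C+\Gamma$. Write $K_X=[K(x_i,x_j)]_{i,j}$. The expected information gain [1] is
$$\Psi_\sigma(X)=\frac12\log\frac{\det(K_X+\sigma^2I)}{\det(\Gamma_X+\sigma^2I)}.\tag{1}$$
A *D-optimal design* $X_\sigma$ is any maximizer of $\Psi_\sigma$ on $\Omega^m$.

Without model error, $X_\sigma$ maximizes $\det(C_X+\sigma^2I)$. Its limit points as $\sigma\to0$ then maximize $\det C_X$, which is positive for some design in every problem below. So without model error the sensors stay apart.

### 1.2 A toy model: the 1D heat equation

Suppose we infer the initial condition of $u_t=\Delta u$ from temperatures measured at time $T$. We consider two versions.

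*The rod.* This is the example of [5]. Here $\Omega=[0,1]$, the boundary condition is homogeneous Dirichlet, and $\Gamma_{\rm pr}=(-\Delta)^{-1}$. Thus
$$C(x,y)=2\sum_{n\ge1}c_n\sin(n\pi x)\sin(n\pi y),\qquad c_n=\frac{e^{-2\pi^2n^2T}}{\pi^2n^2}.\tag{2}$$

*The line.* Heat flows on $\mathbb R$ and the sensors lie in an interval $\Omega$. If the prior kernel is proportional to $e^{-(x-y)^2/2\ell_0^2}$, then $C$ is proportional to $e^{-(x-y)^2/2\ell^2}$ with $\ell^2=\ell_0^2+4T$.

### 1.3 Measurement Collapse

Daon [5, Section 4] proves that, with model error, the gain from repeating a measurement vanishes as $\sigma\to0$. He also shows numerically that the model error $\Gamma_{\rm pr}^2$ separates the sensors on the rod.

His proof concerns sensors that coincide exactly. Sensors that nearly coincide behave differently, because their differences measure derivatives. If the model error varies more slowly than the signal, differentiation improves the signal-to-error ratio. We say that the designs *collapse* if the diameter of $X_\sigma$ tends to zero with $\sigma$.

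The value of derivatives under smooth correlated errors is classical; see Sacks and Ylvisaker [18] and Dette, Pepelyshev and Zhigljavsky [6]. Merging points have also been seen in related problems. Free knots of best spline approximations can coalesce for specially constructed targets [3]. Crary and Stormann [4] give numerical evidence for a pair of "twin points" in designs that minimize prediction error. Kernel matrices on a prescribed shrinking configuration are well understood from work on the flat limit [2, 8].

These works do not show that a globally D-optimal design collapses entirely, or which configuration it selects. To our knowledge, the following questions have not been addressed. When does model error pull all sensors together? Does this require special kernels? What does a collapsing design look like?

### 1.4 Contribution

1. **When does model error cause collapse?** For squared exponential kernels on an interval, with length $\ell$ for the signal and $L$ for the error, collapse occurs exactly when $L>\ell$ (Theorem 4.3). For the heat equation on the line, the condition is $L^2>\ell_0^2+4T$. It does not involve $m$, the interval or the amplitudes.

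2. **Does collapse require special kernels?** It does not. On an interval, it occurs for all sufficiently smooth stationary signals and errors once the correlation length of the error is large (Theorem 5.1). In higher dimensions, it occurs for isotropic signals and long-range squared exponential errors, and the sensors also line up (Theorem 5.3). On the rod, a heat-smoothed model error sends every sensor to the same end, where the temperature is known to be zero (Theorem 5.4).

3. **What does a collapsing design look like?** In the stationary problems it is asymptotically a copy of the zeros of $T_m$, scaled by an explicit multiple of $\sigma^{1/m}$ (Theorem 3.2). The kernels affect only that multiple. On the rod we get the positive zeros of $T_{2m}$ at scale $\sigma^{1/(2m)}$.

#### 1.4.1 Implications

Our optimal sensors are distinct for small $\sigma>0$, in agreement with [5]. But the absence of exact repetitions does not imply separation. In the limit used to justify model error, an arbitrarily weak model error can turn a separated design into a single cluster. A practitioner who adds such a term should compare its correlation length with that of the signal.

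#### 1.4.2 Other Contributions

For a positive definite function $\psi$, Oppenheim's inequality [17] gives $\det(\Gamma\psi)_X\ge\psi(0)^m\det\Gamma_X$. Theorem 4.2 gives the sharp bound in the opposite direction when $\Gamma$ is the Gaussian kernel.

Our starting point is the Harish-Chandra–Itzykson–Zuber formula, whose use for kernel determinants goes back to Gross and Richards [12]. See also Floater [10] for recent bounds on a single Gaussian determinant. When $\psi$ is itself Gaussian, our inequality follows quickly from that formula. The criterion (1) requires $\psi=1+C/\Gamma$, and we treat general $\psi$ by a contour shift in matrix space.

### 1.5 Limitations

We fix $m$ and let $\sigma\to0$. The rate $\sigma^{1/m}$ is slow, so a tight cluster of many sensors requires very small noise. The threshold in correlation length is sharp only for squared exponential kernels on an interval. Elsewhere our sufficient length may depend on $m$ and $\Omega$. Our model errors are smooth, and the rough error $\Gamma_{\rm pr}^2$ used in the experiment of [5] is not covered.

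## 2 Preliminaries and Notation

Throughout, $m\ge2$. For real $X=(x_1,\dots,x_m)$ with mean $\bar x$, put
$$V(X)=\prod_{i<j}(x_j-x_i),\qquad Q(X)=\sum_i(x_i-\bar x)^2,\qquad J(X)=\sum_i\prod_{l\ne i}(x_i-x_l)^{-2}.$$
Until Section 5.2, $\Omega$ is a compact interval of positive length.

### 2.1 Kernel Determinants

A stationary kernel $k(x-y)$ is *regular* if $k(h)=\int e^{ih\cdot\xi}\rho_k(\xi)\,d\xi$ for a nonzero even density $\rho_k\ge0$ with finite moments up to order $2m$. Squared exponential kernels are regular, and so are Matérn kernels of smoothness $\nu>m$.

Identify $X,\xi\in\mathbb R^m$ with diagonal matrices, and let $U$ be a Haar distributed unitary matrix. The Harish-Chandra–Itzykson–Zuber formula [13, 14] states that
$$h_X(\xi):=\mathbb E\,e^{i\operatorname{tr}(XU\xi U^*)}=\Big(\prod_{j<m}j!\Big)\frac{\det[e^{ix_j\xi_l}]}{i^{m(m-1)/2}\,V(X)V(\xi)} .$$

**Proposition 2.1.** *Let $k$ be regular on $\mathbb R$. Then $B_k(X)=\det k_X/V(X)^2$ extends to a positive, continuous, translation invariant function on $\mathbb R^m$, given by*
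$$B_k(X)=\kappa_m\int|h_X(\xi)|^2\,V(\xi)^2\prod_j\rho_k(\xi_j)\,d\xi,\tag{3}$$
*where $\kappa_m>0$ depends only on $m$. Let $a_k>0$ be the mean of $Q(\xi)/(m^2-1)$ under the probability density proportional to $V(\xi)^2\prod_j\rho_k(\xi_j)$. Then:*

1. *$B_k(X)<B_k(0)$ whenever $Q(X)>0$.*
2. *$B_k(X)/B_k(0)\ge1-a_kQ(X)$, and the two sides differ by $o(Q(X))$ as $Q(X)\to0$.*

*Proof.* The integral form of the Cauchy–Binet formula gives
$$\det k_X=\frac1{m!}\int\big|\det[e^{ix_j\xi_l}]\big|^2\prod_j\rho_k(\xi_j)\,d\xi,$$
which yields (3). The integral in (3) is continuous because $|h_X|\le1$. It is positive because $h_X$ is real analytic and $h_X(0)=1$.

Let $Y=\operatorname{tr}(XU\xi U^*)$ and let $Y'$ be an independent copy, so that $|h_X(\xi)|^2=\mathbb E\cos(Y-Y')$. Conjugation acts irreducibly on the traceless Hermitian matrices, a space of dimension $m^2-1$. Schur orthogonality therefore gives
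$$\operatorname{Var}Y=\frac{Q(X)Q(\xi)}{m^2-1}.$$
If this is positive, $Y$ is a nonconstant continuous function on a connected group, so $|h_X(\xi)|<1$. This proves part 1.

We also have $0\le1-|h_X(\xi)|^2\le\operatorname{Var}Y$, and the gap in the second inequality is $O(Q(X)^2Q(\xi)^2)$. Part 2 follows by dominated convergence. ∎

For regular $C$ and $\Gamma$, the noiseless criterion thus extends continuously to all designs:
$$\Psi_0(X)=\frac12\log\frac{B_K(X)}{B_\Gamma(X)} .$$
It dominates $\Psi_\sigma$, since noise cannot add information. As $Q(X)\to0$,
$$\Psi_0(X)=\Psi^*-(\alpha+o(1))Q(X),\qquad \Psi^*:=\frac12\log\frac{B_K(0)}{B_\Gamma(0)},\quad \alpha:=\frac{a_K-a_\Gamma}2 .\tag{4}$$

**Definition 2.2.** A pair of regular kernels $(C,\Gamma)$ is *collapsing* on $\Omega$ if $\alpha>0$ and $\Psi_0(X)<\Psi^*$ for all $X\in\Omega^m$ with $Q(X)>0$.

### 2.2 The Cost of Observation Error

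**Lemma 2.3.** *Consider designs $X_n$, noise levels $\sigma_n>0$, invertible matrices $D_n$ and numbers $J_n>0$ such that*
$$G_n:=D_n\Gamma_{X_n}D_n^t\to G,\qquad S_n:=D_nC_{X_n}D_n^t\to S,\qquad N_n:=D_nD_n^t/J_n\to e_me_m^t,$$
*with $G$ and $S$ positive definite. Put*
$$\beta=\tfrac12\big[G^{-1}-(G+S)^{-1}\big]_{mm}>0 .$$
*Then $\Psi_0(X_n)-\Psi_{\sigma_n}(X_n)\to0$ if and only if $\sigma_n^2J_n\to0$. In that case the difference equals $(\beta+o(1))\sigma_n^2J_n$.*

*Proof.* Multiply both matrices in (1) by $D_n$ on the left and $D_n^t$ on the right. The difference becomes $\phi_n(\sigma_n^2J_n)$, where $\phi_n(0)=0$ and
$$\phi_n'(s)=\tfrac12\operatorname{tr}\Big\{\big[(G_n+sN_n)^{-1}-(G_n+S_n+sN_n)^{-1}\big]N_n\Big\}.$$
This derivative is nonnegative for all $s\ge0$. It tends to $\beta$ as $n\to\infty$ and $s\to0$ jointly. Both claims follow. ∎

We apply the lemma to divided differences. For distinct points, let $D$ be the lower triangular matrix that maps $(u(x_j))_j$ to $(u[x_1,\dots,x_j])_j$. Its entries for $i\le j$ are
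$$D_{ji}=\prod_{l\le j,\ l\ne i}(x_i-x_l)^{-1}=D_{mi}\prod_{l>j}(x_i-x_l).$$
The last row has squared norm $J(X)$, and the other rows are negligible relative to it as $Q(X)\to0$. Hence $DD^t/J(X)\to e_me_m^t$.

By the Hermite–Genocchi formula, divided differences are averages of normalized derivatives. So for regular kernels, $D\Gamma_XD^t$ and $DC_XD^t$ converge to the covariance matrices $G$ and $S$ of the first $m$ Taylor coefficients of the model error and the signal. These are positive definite because the kernels have spectral densities. This defines $\beta$ for every regular pair.

## 3 Answer to Question 3: Collapse selects Chebyshev nodes

By (4) and Lemma 2.3, a small cluster loses about $\alpha Q$ through its width and $\beta\sigma^2J$ through noise. We first minimize the sum of these losses.

The next lemma is a relative of the classical problem of estimating the leading coefficient of a polynomial [16]. Its proof uses recurrence coefficients, in the spirit of [7].

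**Lemma 3.1.** *Let $r\ge2$ and $\alpha,\beta>0$. On the set $\{z_1>\dots>z_r,\ \sum z_j=0\}$, the function $\alpha Q+\beta J$ has the unique minimizer*
$$z_j^*=\lambda\cos\frac{(2j-1)\pi}{2r},\qquad \lambda^{2r}=\frac{4^{r-1}(r-1)\beta}{r^2\alpha}.\tag{5}$$
*Every minimizing sequence converges to $z^*$.*

*Proof.* Let $\omega(x)=\prod_j(x-z_j)$. The values of a monic polynomial $q$ of degree $r-1$ at the nodes are subject only to the constraint $\sum_jq(z_j)/\omega'(z_j)=1$. By Cauchy–Schwarz,
$$1/J(z)=\min_q\sum_jq(z_j)^2 .$$

Consider the Jacobi matrix of the uniform probability measure on the nodes, and let $b_1,\dots,b_{r-1}>0$ be its off-diagonal entries. The minimum above is attained by the monic orthogonal polynomial, so
$$1/J(z)=r\,b_1^2\cdots b_{r-1}^2 .$$

Write $Q(z)=rw^2/2$ with $w>0$. The number $b_1^2$ is the variance of the measure, so $b_1^2=w^2/2$. The eigenvalues of the Jacobi matrix are the $z_j$. Hence $2\sum_jb_j^2\le Q(z)$, with equality exactly when its diagonal vanishes. It follows that $\sum_{j\ge2}b_j^2\le(r-2)w^2/4$. The inequality of arithmetic and geometric means gives
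$$J(z)\ge\frac{4^{r-1}}{2r}\,w^{2-2r}.$$

Equality forces a zero diagonal and $b_j^2=w^2/4$ for $j\ge2$. This is the Chebyshev recurrence, so $\omega$ is proportional to $T_r(x/w)$. Conversely, at the nodes $w\cos\theta_j$ with $\theta_j=(2j-1)\pi/2r$, we have $|\omega'|=r(w/2)^{r-1}/\sin\theta_j$, and equality holds. Minimizing over $w$ gives (5).

Finally, upper bounds on $Q$ and $J$ keep the nodes bounded and their gaps away from zero. Sublevel sets are therefore compact, which proves the last claim. ∎

**Theorem 3.2.** *Let $(C,\Gamma)$ be collapsing on $\Omega$, and define $\lambda$ by (5) with $r=m$. Then any D-optimal designs $X_\sigma$, labeled in decreasing order, satisfy*
$$x_j=\bar x+\lambda\sigma^{1/m}\cos\frac{(2j-1)\pi}{2m}+o(\sigma^{1/m}),\qquad\sigma\to0 .\tag{6}$$

*Proof.* Let $E=\alpha Q+\beta J$. By homogeneity, a design $X=\bar x+\sigma^{1/m}z$ satisfies
$$\alpha Q(X)+\beta\sigma^2J(X)=\sigma^{2/m}E(z).$$
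Take $z=z^*$ and a fixed interior center. Then (4) and Lemma 2.3 give
$$\Psi^*-\max\Psi_\sigma\le\big(E(z^*)+o(1)\big)\sigma^{2/m}.\tag{7}$$

Since $\Psi_\sigma$ is continuous, we can perturb $X_\sigma$ to have distinct points, changing the locations by $o(\sigma^{1/m})$ and the criterion by $o(\sigma^{2/m})$. We may thus assume that its points are distinct and that $\Psi^*-\Psi_\sigma(X_\sigma)$ obeys the bound (7). Write
$$\Psi^*-\Psi_\sigma(X_\sigma)=\big[\Psi^*-\Psi_0(X_\sigma)\big]+\big[\Psi_0(X_\sigma)-\Psi_\sigma(X_\sigma)\big].\tag{8}$$
Both brackets are nonnegative, so both tend to zero. The first forces $Q(X_\sigma)\to0$, by compactness and Definition 2.2. Lemma 2.3 then applies to the second. With $z_\sigma=\sigma^{-1/m}(X_\sigma-\bar x)$, we obtain
$$\Psi^*-\Psi_\sigma(X_\sigma)\ge(1-o(1))\,\sigma^{2/m}E(z_\sigma).\tag{9}$$
By (7) and (9), $z_\sigma$ is minimizing for $E$. Lemma 3.1 gives $z_\sigma\to z^*$. ∎

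## 4 Answer to Question 1: The exact threshold

In this section the model error is squared exponential. After rescaling space and the data, we may take $\Gamma(h)=e^{-h^2/2}$. Its spectral density is the standard normal density $\varphi$.

Let $\psi$ be a real, nonconstant, positive definite function of class $C^{2m}$. By Bochner's theorem, $\psi(h)=\int e^{igh}\mu(dg)$ for a finite symmetric measure $\mu$ that is not a point mass. The kernel $\Gamma\psi$ is regular, with spectral density $f\varphi$, where
$$f(\zeta)=\int e^{g\zeta-g^2/2}\,\mu(dg).$$
The function $f$ is entire, $|f(\zeta)|\le f(\operatorname{Re}\zeta)$, and $\log f$ is strictly convex on $\mathbb R$. For a complex $m\times m$ matrix $M$, put $F(M)=\det f(M)$.

The next lemma is an instance of Ky Fan's majorization theorem [9]. We include the proof because we need the equality case.

**Lemma 4.1.** *For Hermitian matrices $H$ and $Z$, we have $|F(H+iZ)|\le F(H)$. The inequality is strict if $H$ and $Z$ do not commute.*

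*Proof.* Choose an orthonormal basis $w_1,\dots,w_m$ in which $H+iZ$ is upper triangular, with diagonal entries $\zeta_j$. Then $\operatorname{Re}\zeta_j=w_j^*Hw_j$. By Jensen's inequality,
$$\log|F(H+iZ)|\le\sum_j\log f(w_j^*Hw_j)\le\sum_jw_j^*\log f(H)\,w_j=\log F(H).$$
By strict convexity, equality forces every $w_j$ to be an eigenvector of $H$. Then $Z$ is both Hermitian and triangular in this basis. It is therefore diagonal and commutes with $H$. ∎

From now on, $H$ is a random Hermitian matrix with density proportional to $e^{-\operatorname{tr}H^2/2}$. Its eigenvalues have density proportional to $V(\xi)^2\prod_j\varphi(\xi_j)$.

**Theorem 4.2 (Reverse Oppenheim inequality).** *For all distinct real $x_1,\dots,x_m$,*
$$\frac{\det\big[e^{-(x_i-x_j)^2/2}\,\psi(x_i-x_j)\big]}{\det\big[e^{-(x_i-x_j)^2/2}\big]}<\mathbb E\,F(H).$$
*The right side is the limit of the left side as all the points merge.*

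*Proof.* Let $U,U'$ be Haar unitary matrices, independent of each other and of $H$. Put $Z=U^*XU-U'^*XU'$. Formula (3) becomes
$$\frac{B_{\Gamma\psi}(X)}{B_\Gamma(0)}=\mathbb E\big[F(H)e^{i\operatorname{tr}ZH}\big],\qquad\frac{B_\Gamma(X)}{B_\Gamma(0)}=\mathbb E\,e^{-\operatorname{tr}Z^2/2}.\tag{10}$$
Taking $X=0$ shows that $\mathbb EF(H)$ is finite and is the stated limit.

For fixed $Z$, we shift the Gaussian contour:
$$\mathbb E_H\big[F(H)e^{i\operatorname{tr}ZH}\big]=e^{-\operatorname{tr}Z^2/2}\,\mathbb E_HF(H+iZ).\tag{11}$$
To justify this, restrict $\mu$ to $[-N,N]$ with $N$ large. The corresponding function $F_N$ is entire of exponential type, so (11) holds for $F_N$ by Cauchy's theorem. Lemma 4.1 gives $|F_N(H+iZ)|\le F_N(H)\le F(H)$. We may therefore let $N\to\infty$ by dominated convergence.

Combining (10), (11) and Lemma 4.1,
$$\frac{B_{\Gamma\psi}(X)}{B_\Gamma(X)}=\frac{\mathbb E\big[e^{-\operatorname{tr}Z^2/2}F(H+iZ)\big]}{\mathbb E\,e^{-\operatorname{tr}Z^2/2}}\le\mathbb EF(H).$$
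Since $X$ is not scalar, the traceless matrix $Z$ is nonzero with positive probability. Given such a $Z$, almost surely $H$ does not commute with it. So the inequality is strict. ∎

**Theorem 4.3.** *Let $\Gamma(h)=\gamma e^{-h^2/2L^2}$ with $\gamma>0$, and let $\Omega$ be any compact interval.*

1. *If $C$ is regular and $C/\Gamma$ is a nonconstant positive definite function, then $(C,\Gamma)$ is collapsing, and (6) holds.*
2. *Let $C(h)=se^{-h^2/2\ell^2}$ with $s>0$. If $L>\ell$, then (6) holds. If $L\le\ell$, the diameter of $X_\sigma$ stays bounded away from zero as $\sigma\to0$.*

*Proof.* Rescale so that $\gamma=L=1$. Put $f=\rho_K/\varphi$ and $F(H)=\det f(H)$.

Write $H=tI+R\Theta$, where $R\ge0$, $\operatorname{tr}\Theta=0$ and $\operatorname{tr}\Theta^2=1$. The variables $t,R,\Theta$ are independent, and $R^2$ is the value of $Q$ at the eigenvalues of $H$. By the definition of $a_K$ and $a_\Gamma$,
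$$\alpha=\frac{\operatorname{Cov}(F(H),R^2)}{2(m^2-1)\,\mathbb EF(H)}.\tag{12}$$

*Part 1.* Theorem 4.2 with $\psi=1+C/\Gamma$ gives $\Psi_0(X)<\Psi^*$. Its proof uses only that $X$ is not scalar, so this holds whenever $Q(X)>0$.

Let $\theta_j$ be the eigenvalues of $\Theta$. The function $R\mapsto\sum_j\log f(t+R\theta_j)$ is strictly convex, and its derivative at $0$ vanishes because $\sum_j\theta_j=0$. So $F(H)$ is strictly increasing in $R$ for fixed $(t,\Theta)$. By (12), $\alpha>0$.

*Part 2.* If $\ell<1$, then $C/\Gamma$ is a Gaussian function and part 1 applies.

If $\ell>1$, then $f(\xi)=1+s\ell e^{-b\xi^2}$ with $b=(\ell^2-1)/2>0$. Expand the product $F(H)=\prod_jf(t+R\theta_j)$ and integrate over the Gaussian variable $t$. The result has the form
$$\sum_{A\subseteq\{1,\dots,m\}}w_Ae^{-q_A(\Theta)R^2},\qquad w_A>0,\quad q_A\ge0,$$
with $q_A=b$ for the full set. It is strictly decreasing in $R$, so $\alpha<0$. By (4), $\max\Psi_0>\Psi^*$.

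Now $\Psi_\sigma\le\Psi_0$ everywhere, and $\Psi_\sigma\to\Psi_0$ at designs with distinct points. Every limit point of $X_\sigma$ therefore maximizes $\Psi_0$, and so has positive diameter.

If $\ell=1$, then
$$\Psi_\sigma(X)=\frac12\sum_j\log\Big(1+\frac{s\eta_j}{\eta_j+\sigma^2}\Big),$$
where $\eta_j$ are the eigenvalues of $\Gamma_X$. A fixed design with distinct points comes within $O(\sigma^2)$ of $\frac m2\log(1+s)$. An optimal design must do so too. This keeps its $\eta_j$ away from zero, so its points stay apart. ∎

## 5 Answer to Question 2: Collapse beyond squared exponential kernels

### 5.1 Stationary kernels on an interval

**Theorem 5.1.** *Let $C$ and $k$ be regular kernels on $\mathbb R$, and let $\Gamma(h)=k(h/L)$. For all sufficiently large $L$, the pair $(C,\Gamma)$ is collapsing on $\Omega$, and (6) holds.*

*Proof.* Since $\rho_K\ge\rho_C$ and $|h_X|\le1$, formula (3) gives
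$$B_K(0)-B_K(X)\ge B_C(0)-B_C(X).$$
By Proposition 2.1 and compactness, the right side is at least a positive multiple of $Q(X)$ on $\Omega^m$. Also, $B_K(0)$ is a polynomial in the moments of $\rho_K$, so it is bounded for $L\ge1$. Hence there is $c>0$, independent of $L\ge1$, such that
$$B_K(X)/B_K(0)\le1-cQ(X).$$

By scaling, $a_\Gamma=a_k/L^2$. Once $a_\Gamma<c$, part 2 of Proposition 2.1 yields
$$e^{2(\Psi_0(X)-\Psi^*)}\le\frac{1-cQ(X)}{1-a_\Gamma Q(X)}\le1-(c-a_\Gamma)Q(X).$$
Both conditions of Definition 2.2 follow. ∎

### 5.2 Higher dimensions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the closure of a nonempty bounded open set. Let $C$ be regular and isotropic, and let $\Gamma(h)=\gamma e^{-|h|^2/2L^2}$ with $\gamma>0$ fixed. Restricted to a line, these are regular kernels on $\mathbb R$. The symbols $B_K,B_C,B_\Gamma,\Psi^*$ and $\lambda$ now refer to the restrictions.

Given a design with distinct points, choose orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with origin $x_1$ and with the $t$-axis through $x_2$. Let $\mathbf t=(t_1,\dots,t_m)$ be the projected design. If the $t_i$ are distinct, then $y_i=P(t_i)$ for a unique vector polynomial $P$ of degree less than $m$. Since $P(0)=P(t_2)=0$,
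$$P(t)=\sum_{j=2}^{m-1}p_j\,(t^j-t_2^{j-1}t).\tag{13}$$
The vector $p=(p_2,\dots,p_{m-1})$ measures how far the design bends.

**Lemma 5.2 (Straightening).** *For all sufficiently large $L$, every design with distinct points and $\Psi_0(X)\ge\Psi^*-1$ has distinct $t_i$ and satisfies*
$$\Psi_0(X)\le\Psi_0(\mathbf t)-|p|^2 .$$

*Proof.* The case $m=2$ is trivial, so let $m\ge3$. Constants below do not depend on $X$ or on $L\ge1$.

Expanding $e^{x\cdot x'/L^2}$ and applying Cauchy–Binet gives
$$\det\Gamma_X=\gamma^me^{-\sum_i|x_i|^2/L^2}\sum_{\mathcal S}\frac{L^{-2\deg\mathcal S}}{\prod_{\nu\in\mathcal S}\nu!}\,\big(\det[x_i^\nu]_{i\le m,\ \nu\in\mathcal S}\big)^2 .\tag{14}$$
Here $\mathcal S$ runs over sets of $m$ monomials, and $\deg\mathcal S$ is the sum of their degrees. By scaling, $B_\Gamma(0)$ is a constant multiple of $L^{-m(m-1)}$. Since $B_K(0)\ge B_C(0)$, we have $e^{2\Psi^*}\ge cL^{m(m-1)}$.

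*Step 1: for large $L$, the $t_i$ are distinct and $|p|\le1$.* Take $L_n\to\infty$ and designs $X_n$ satisfying the hypothesis, each in its own coordinates. They lie in a fixed ball. It suffices to show that, along a subsequence, the $t_i$ are distinct and $p\to0$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $m$, with a fixed inner product. The evaluations at the points of $X_n$ are independent on $\mathcal P$. Choose a basis $\Lambda_{n,1},\dots,\Lambda_{n,m}$ of their span whose restrictions to $\mathcal P$ are orthonormal.

We use Kergin interpolation [15]. For any $m$ points of the ball and any $g\in C^{m-1}$, it provides $q\in\mathcal P$ that agrees with $g$ at those points and satisfies $\|q\|\le A\|g\|_{C^{m-1}}$, with $A$ independent of the points. Thus $|\Lambda_{n,j}g|\le A\|g\|_{C^{m-1}}$. Along a subsequence, the $\Lambda_{n,j}$ converge on every polynomial to independent functionals $\Lambda_j$.

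For a coordinate function $\chi$, the functional $g\mapsto\Lambda_{n,j}(\chi g)$ is a combination of the $\Lambda_{n,i}$. Its coefficients are bounded, by orthonormality on $\mathcal P$. Passing to the limit shows that
$$\mathcal I=\{q:\Lambda_jq=0\text{ for all }j\}$$
is a polynomial ideal of codimension $m$.

The ratio $\det K_X/\det\Gamma_X$ can be computed in the basis $\Lambda_{n,j}$. There the numerator is bounded, so by hypothesis the denominator is $O(L_n^{-m(m-1)})$. By (14),
$$\det[\Lambda_jx^\nu]_{j\le m,\ \nu\in\mathcal S}=0\qquad\text{whenever }\deg\mathcal S<m(m-1)/2 .\tag{15}$$

Let $W_j$ be the image, modulo $\mathcal I$, of the polynomials of degree at most $j$. Because $\mathcal I$ is an ideal, $\dim W_j$ increases strictly from $\dim W_0=1$ until it reaches $m$. Choosing monomials greedily by degree gives a basis of the quotient whose $i$-th element has degree at most $i-1$. If $\dim W_1\ge3$, the third element has degree $1$, contradicting (15). Hence $\dim W_1=2$, and $\mathcal I$ contains $d-1$ independent affine functions.

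The functionals $g(0)$ and $(g(x_2)-g(0))/t_2$ are bounded on $\mathcal P$, so they are bounded combinations of the $\Lambda_{n,j}$. On an affine function they return its constant term and its $t$-coefficient. Both therefore vanish for affine elements of $\mathcal I$. Consequently $\mathcal I$ contains every component of $y$, and $1,t,\dots,t^{m-1}$ is a basis of the quotient.

So for large $n$ the matrix $[\Lambda_{n,j}t^{i-1}]$ has a bounded inverse, while $\Lambda_{n,j}y\to0$. The $t_i$ are then distinct, and the coefficients of $P$ tend to zero.

*Step 2: comparison with the projection.* The quantity $\det K_X/V(\mathbf t)^2$ is the determinant of the divided differences of $K$ along the curve $(t,P(t))$. It is a $C^2$ function of $p$, with uniformly bounded second derivatives for $|p|\le1$. It is even in $p$ by isotropy. At $p=0$ it equals $B_K(\mathbf t)\ge B_C(\mathbf t)$, which is bounded away from zero. Therefore
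$$\det K_X\le(1+A_1|p|^2)\det K_{\mathbf t}.$$

In (14), keep two kinds of terms. The sets consisting of powers of $t$ contribute $e^{-\sum|y_i|^2/L^2}\det\Gamma_{\mathbf t}$. Next, take $\{1,t,\dots,t^{m-1}\}$ and replace one $t^j$, $j\ge2$, by a component of $y$. The resulting set has degree at most $m(m-1)/2-1$. Its determinant is $\pm V(\mathbf t)$ times the corresponding component of $p_j$.

Since $\det\Gamma_{\mathbf t}\le B_\Gamma(0)V(\mathbf t)^2$ and $|y_i|=O(|p|)$, we get
$$\det\Gamma_X\ge e^{-A_2|p|^2}(1+c'L^2|p|^2)\det\Gamma_{\mathbf t}$$
with $c'>0$. For $|p|\le1$, concavity gives $\log(1+c'L^2|p|^2)\ge|p|^2\log(1+c'L^2)$. Hence
$$2\Psi_0(X)-2\Psi_0(\mathbf t)\le\big(A_1+A_2-\log(1+c'L^2)\big)|p|^2,$$
which proves the lemma for large $L$. ∎

**Theorem 5.3.** *For every sufficiently large $L$, any D-optimal designs can be labeled so that, for some unit vectors $v_\sigma$,*
$$x_j=\bar x+\lambda\sigma^{1/m}\cos\Big(\frac{(2j-1)\pi}{2m}\Big)v_\sigma+o(\sigma^{1/m}),\qquad\sigma\to0 .$$

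*Proof.* Fix $L$ large enough for Lemma 5.2, and for Theorem 5.1 on $[-\operatorname{diam}\Omega,\operatorname{diam}\Omega]$. Then $\Psi_0\le\Psi^*$ on all designs with distinct points. Collinear designs near an interior point give (7).

As before, we may assume that $X_\sigma$ has distinct points. Both brackets in (8) then tend to zero, and Lemma 5.2 forces $p\to0$ and $Q(\mathbf t)\to0$.

Apply Lemma 2.3 with the divided difference matrix of $\mathbf t$. Since $P\to0$, the limits $G$ and $S$ are those of a straight line. Together with $\Psi_0(X_\sigma)\le\Psi_0(\mathbf t)$, this gives (9) with $z_\sigma=\sigma^{-1/m}(\mathbf t-\bar t)$. So $\mathbf t$ satisfies (6) after relabeling. Finally, (13) gives $|y_i|=o(\sigma^{2/m})$. ∎

### 5.3 Collapse in the heat equation on the rod

We return to the example of [5]. As model error covariance we take $\gamma e^{\tau\Delta}$ with $\gamma>0$, that is, white noise that has diffused in the rod for time $\tau/2$. Its kernel has the form (2) with coefficients $g_n=\gamma e^{-\pi^2n^2\tau}$.

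**Theorem 5.4.** *Fix $m$, $T>0$ and $\gamma$. For every sufficiently large $\tau$ there is $\lambda>0$ such that any D-optimal designs satisfy, up to relabeling and the reflection $x\mapsto1-x$,*
$$x_j=\lambda\sigma^{1/(2m)}\cos\frac{(2j-1)\pi}{4m}+o(\sigma^{1/(2m)}),\qquad\sigma\to0 .$$

*Proof.* For positive integers $\mathbf n=(n_1<\dots<n_m)$, put
$$\chi_{\mathbf n}(X)=\frac{\det[\sin(n_j\pi x_l)]}{\det[\sin(j\pi x_l)]} .$$
By Weyl's formula, this is an irreducible character of the compact symplectic group of rank $m$ [11, Section 24.2]. In particular, it is a trigonometric polynomial with nonnegative Fourier coefficients, so $|\chi_{\mathbf n}|\le\chi_{\mathbf n}(0)$. The dimension $\chi_{\mathbf n}(0)$ and the frequencies grow at most polynomially in $n_m$. The function $\chi_{\mathbf n}^2$ is symmetric, even in each variable, and invariant under $X\mapsto\mathbf 1-X$. Two special cases are
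$$\chi_{(1,\dots,m)}=1,\qquad\chi_{(1,\dots,m-1,m+1)}=2\sum_l\cos\pi x_l .$$

Write $c_{\mathbf n}=\prod_jc_{n_j}$, and likewise for other sequences. Cauchy–Binet gives, for distinct interior points,
$$e^{2\Psi_0(X)}=\frac{\sum_{\mathbf n}(c+g)_{\mathbf n}\,\chi_{\mathbf n}(X)^2}{\sum_{\mathbf n}g_{\mathbf n}\,\chi_{\mathbf n}(X)^2}.$$
This extends $\Psi_0$ smoothly to $\mathbb R^m$. As $\tau\to\infty$, the numerator tends in $C^2$ to $M=\sum_{\mathbf n}c_{\mathbf n}\chi_{\mathbf n}^2>0$. The denominator, divided by $g_1\cdots g_m$, tends in $C^2$ to $1$.

Every term of $M$ is maximal at $X=0$ and $X=\mathbf 1$. The term containing $(\sum_l\cos\pi x_l)^2$ has no other maximizer in $[0,1]^m$, and its Hessian at these two points is negative definite. The same is therefore true of $M$.

By symmetry, $0$ and $\mathbf 1$ are critical points of $\Psi_0$ with equal values for every $\tau$. So for large $\tau$ they are its only maximizers in $[0,1]^m$, and they are nondegenerate. The symmetries also make the Hessian at $0$ scalar. Thus
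$$\Psi_0(X)=\Psi^*-(\alpha+o(1))|X|^2\quad\text{as }X\to0,$$
where now $\Psi^*=\Psi_0(0)$ and $\alpha>0$.

Extend the signal and the error as odd functions, and put $\widetilde X=(\pm x_1,\dots,\pm x_m)\in\mathbb R^{2m}$. We apply Lemma 2.3 to the divided differences
$$u[\pm x_1,\dots,\pm x_j]=\sum_{i\le j}\frac{u(x_i)}{x_i\prod_{l\le j,\ l\ne i}(x_i^2-x_l^2)},\qquad j=1,\dots,m .$$
As $X\to0$, they converge to the Taylor coefficients of orders $1,3,\dots,2m-1$ at $0$. The limiting covariance matrices are positive definite because all $c_n$ and $g_n$ are positive. The last row of the coefficient matrix dominates the others and has squared norm $2J(\widetilde X)$. Also, $|X|^2=Q(\widetilde X)/2$.

After a reflection if necessary, the proof of Theorem 3.2 now applies with the loss
$$\frac\alpha2\,Q(\widetilde X)+2\beta\sigma^2J(\widetilde X).$$
By Lemma 3.1 with $r=2m$, its minimizer over all centered configurations is a multiple of $\sigma^{1/(2m)}$ times the zeros of $T_{2m}$. That configuration is symmetric, so it equals $\widetilde X$ for an admissible design when $\sigma$ is small. The analogues of (7) and (9) follow, and they give the claim. ∎
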